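# Anderson acceleration with complex coefficients for nonholomorphic operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Anderson acceleration is run on complex vectors, its least-squares problem returns complex coefficients. Many of the operators to which it is applied, however, are differentiable only in the real sense. It is shown that the method then converges locally for every smooth contraction on $\mathbb C^n$ if and only if $n=1$. For $n=1$ the method is the complex secant iteration. It converges at every zero with Beltrami coefficient of modulus $\mu<1$, whether or not the underlying operator is contractive, with convergence factor at most $\mu^{1/3}$. The exponent $1/3$ is optimal. The proof reduces the linearized iteration to an integrable map. For $n=2$ there is a real-linear contraction on which the method of depth one diverges. For $n\ge3$ divergence can occur from an open cone of initial iterates, for any depth and any threshold in the linear independence safeguard.

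## 1 Introduction

Anderson acceleration (AA) [1] replaces each step of a fixed-point iteration by a combination of recent steps, with coefficients chosen by least squares. Its relations to multisecant methods and to GMRES are described in [4, 14].

The convergence theory of AA has been developed mainly over the real numbers. Toth and Kelley [13] proved convergence for affine contractions, and local convergence for smooth contractions when the coefficients stay bounded. The role of the optimization gain was identified in [3]. Pollock and Rebholz [8] sharpened that analysis and replaced bounded coefficients by an angle condition on the columns of the least-squares problem, which a safeguard can enforce (see also [9]). More recently, Lerman and Zhang [5] characterized the affine contractions on which AA improves on the contraction factor, including those given by complex matrices. Global convergence can fail for nonlinear contractions [6], and the Lipschitz constants that guarantee it were determined in [10].

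This paper is prompted by two features of [8]. That work notes that its analysis carries over to $\mathbb C^n$, and it includes a complex-valued test, the nonlinear Helmholtz equation. The nonlinearity $|u|^2u$ of this equation is not holomorphic. The theory of [8] covers such an operator if $\mathbb C^n$ is treated as $\mathbb R^{2n}$. A QR solver given complex arrays instead returns complex coefficients, which defines a different algorithm. *Does the safeguarded method with complex coefficients still converge locally for contractive operators?*

The answer depends on the dimension. Let $\kappa<1$ be the norm of the derivative at the fixed point.

- For $n=1$ the answer is yes, with convergence factor at most $\kappa^{1/3}$. The exponent cannot be improved, so as $\kappa\to1$ the accelerated method can need three times as many steps as the fixed-point iteration. Convergence extends to noncontractive operators whose residual map preserves orientation.
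- For $n\ge2$ the answer is no, even for real-linear contractions. For $n\ge3$ no choice of depth and safeguarding threshold restores the guarantee.

The closest earlier work on real-linear structure appears to be [2], on solvers for real-linear systems in $\mathbb C^n$, and [12], on Newton's method for harmonic mappings. Those methods take the antilinear part of the derivative into account, whereas the method studied here ignores it. No earlier convergence analysis of this situation is known to the author.

Section 2 states the algorithm. Section 3 adapts the residual expansion of [3, 8]. Section 4 treats $n=1$. Section 5 treats $n>1$ and gives practical guidance. An integral inequality is proved in the appendix.

## 2 Problem setting and preliminaries

Let $\mathbb C^n$ carry the standard inner product $(\cdot,\cdot)$, conjugate-linear in its first argument.

**Assumption 2.1.** The operator $g$ has a fixed point $x^*\in\mathbb C^n$ and is continuously differentiable in the real sense near $x^*$.

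The derivative $T=g'(x^*)$ splits as $T=M+B$, where $M$ is complex-linear and $B$ is antilinear. Thus $2iB=iT-Ti$. Set $\kappa=\|T\|$.

**Remark 2.2.** The Picard operator for the discretized Helmholtz problem in [8] has the form $g(u)=(\mathcal L+k_0^2\epsilon\operatorname{diag}|u|^2)^{-1}b$. If $S$ denotes this inverse matrix at a fixed point $u$, then
$$Th=-k_0^2\epsilon\, S\big(|u|^2h+u^2\bar h\big).$$
Hence $\|B\|=\|M\|\ge\kappa/2$, and the antilinear part is not a small perturbation.

The residuals and differences are written
$$w_k=g(x_k)-x_k,\qquad e_k=x_k-x_{k-1},\qquad v_k=w_k-w_{k-1}.$$
The residual index is one less than in [8]. The following is the undamped, safeguarded algorithm of that paper, with the least-squares problem posed over $\mathbb C$.

**Algorithm 2.3** (depth $m\ge1$, threshold $0<c_s\le1$). Choose $x_0$ and set $x_1=g(x_0)$. For $k=1,2,\dots$, while $w_k\neq0$:

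a. Keep $v_k$. For $j=k-1,\dots,\max\{1,k-m+1\}$, keep $v_j$ if the sine of its angle to the complex span of the columns already kept is at least $c_s$.

b. Choose $\gamma_j\in\mathbb C$ to minimize the norm of $w_k^\alpha=w_k-\sum_j\gamma_jv_j$, where the sum is over the kept columns.

c. Set $x_{k+1}=x_k+w_k^\alpha-\sum_j\gamma_je_j$.

The gain is $\theta_k=\|w_k^\alpha\|/\|w_k\|$. A sequence that reaches $x^*$ is continued as a constant. When only $v_k$ is kept, the step is
$$x_{k+1}=g(x_k)-\gamma\big(g(x_k)-g(x_{k-1})\big),\qquad \gamma=\frac{(v_k,w_k)}{\|v_k\|^2}.\tag{2.1}$$

## 3 Expansion of the residual

In [8] the factor $\sqrt{1-\theta_k^2}$ multiplies only higher-order terms. With complex coefficients it also multiplies a first-order term.

**Theorem 3.1.** Suppose $x_{k+1}$ and the iterates used to compute it lie in a ball on which $\|g'-T\|\le\delta$. Suppose also that $\|v_j\|\ge\sigma\|e_j\|>0$ for the kept columns. Then, with $C_m=2(1+1/c_s)^{m-1}-1$,
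$$\|w_{k+1}\|\le\|w_k\|\Big\{(\kappa+\delta)\theta_k+\frac{2C_m}{\sigma}\big(\|B\|+\delta\big)\sqrt{1-\theta_k^2}\Big\}.\tag{3.1}$$

*Proof.* For each kept $j$ and for $j=k+1$, it holds that $\|v_j-(T-I)e_j\|\le\delta\|e_j\|$. Also $T(\gamma e)=\gamma Te-2i(\operatorname{Im}\gamma)Be$. Substituting step (c) into $w_{k+1}=w_k+v_{k+1}$ gives
$$\Big\|w_{k+1}-Tw_k^\alpha-2i\sum_j(\operatorname{Im}\gamma_j)Be_j\Big\|\le\delta\Big(\|w_k^\alpha\|+2\sum_j\|\gamma_je_j\|\Big).\tag{3.2}$$
The vector $y=\sum_j\gamma_jv_j$ has norm $\sqrt{1-\theta_k^2}\,\|w_k\|$. Projecting orthogonally to the newer columns bounds its oldest term by $\|y\|/c_s$. The sum of the other terms therefore has norm at most $(1+1/c_s)\|y\|$. Induction on the number of columns gives $\sum_j\|\gamma_jv_j\|\le C_m\|y\|$, and (3.1) follows. ∎

**Corollary 3.2.** Let $\kappa<1$. Suppose either that $\kappa^2+4C_m^2\|B\|^2/(1-\kappa)^2<1$, or that $m=1$ and $\kappa<1/3$. Then Algorithm 2.3 converges locally, with geometrically decreasing residuals.

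*Proof.* On a small ball about $x^*$ one may take $\sigma=1-\kappa-\delta$. In the first case, the Cauchy–Schwarz inequality bounds the factor in (3.1) by a constant less than one when $\delta$ is small.

In the second case put $b=\operatorname{Im}\gamma$. The leading terms of (3.2) equal $T(w_k^\alpha-ibe_k)+ibTe_k$, and
$$w_k^\alpha-ibe_k=\big(w_k-(\operatorname{Re}\gamma)v_k\big)-ibTe_k+O(\delta\|w_k\|).$$
The first vector on the right has norm at most $\|w_k\|$, and $\|be_k\|\le\|w_k\|/\sigma$. Hence $\|w_{k+1}\|\le\big(2\kappa/(1-\kappa)+O(\delta)\big)\|w_k\|$.

In both cases $\|x_k-x^*\|$ and $\|e_{k+1}\|$ are $O(\|w_k\|)$, so by induction the iterates remain in the ball. Strict decrease of the residual ensures $v_{k+1}\ne0$. ∎

## 4 Acceleration in dimension $n=1$

For $n=1$ all columns are parallel. For every $m$ and $c_s$, Algorithm 2.3 is therefore the secant method for $f(x)=g(x)-x$:
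$$x_{k+1}=x_k-f(x_k)\frac{x_k-x_{k-1}}{f(x_k)-f(x_{k-1})}.\tag{4.1}$$
Let $\mu=|f_{\bar z}(x^*)/f_z(x^*)|$ be the modulus of the Beltrami coefficient. The condition $\mu<1$ means that the real Jacobian determinant of $f$ is positive.

Iteration (4.1) is invariant under translations, rotations and multiplication of $f$ by a nonzero constant. It may therefore be assumed that $x^*=0$ and that $f'(0)$ is the map
$$F(z)=z+\mu\bar z.$$

The iteration for $F$ is considered first. Let $0<\mu<1$ and $\nu=1-\mu^2$. Let $z_k$ be a secant sequence for $F$ with $z_0\ne z_1$ and $z_k\neq0$ for $k\ge1$. With $e_k=z_k-z_{k-1}$, define real numbers $y_k,H_k$ by
$$t_k=-\frac{z_{k+1}}{e_{k+1}}=y_k+iH_k,\qquad\text{so that}\qquad \frac{z_k}{z_{k+1}}=1+\frac1{t_k}.$$

**Lemma 4.1.** It holds that $H_{k+1}=-H_k\ne0$ for $k\ge1$. Set
$$H=|H_1|,\qquad K=\frac{4\mu^2H^2}{\nu},\qquad L=1+4H^2,$$
$$p(y)=y^2+H^2,\qquad G(y)=1+\frac{Lp(y)-2Ky}{K^2}.$$
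Then $G>0$, and for $k\ge2$,
$$p(y_{k-1})p(y_k)=K(1+y_{k-1}+y_k),\qquad y_{k-1}+y_{k+1}=\frac{K}{p(y_k)},\tag{4.2}$$
$$\Big|\frac{z_{k-1}}{z_{k+2}}\Big|^2=\frac{\nu}{\mu^2}+G(y_k).\tag{4.3}$$

The recurrence in (4.2) is an integrable map of McMillan [7], and the first equation describes one of its invariant curves.

*Proof.* Put $a_k=F(e_k)/e_k=1+\mu\bar e_k/e_k$. Since $|a_k-1|=\mu$, it holds that $a_k+\bar a_k=|a_k|^2+\nu$. The secant step gives
$$F(z_k)=-a_ke_{k+1},\qquad z_{k+1}a_ke_k=2i\mu\operatorname{Im}(z_k\bar e_k).\tag{4.4}$$
The last quantity is imaginary, so
$$\bar a_kF(z_{k+1})=z_{k+1}\big(\bar a_k-\mu a_ke_k/\bar e_k\big)=\nu z_{k+1}.$$
This identity and $\nu z_k=F(z_k)-\mu\overline{F(z_k)}$, each combined with (4.4), yield
$$\nu(1+t_{k+1})=\bar a_ka_{k+1},\qquad \nu(1+t_k)=a_k+\bar a_k-\bar a_ka_{k+1}.$$
Adding them shows that $N_k:=1+t_k+t_{k+1}=|a_k|^2/\nu$ is real and positive, so $H_{k+1}=-H_k$. The first also shows that $|1+t_k|^2=N_{k-1}N_k$ for $k\ge2$.

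By (4.4), $|z_{k+1}a_k/e_k|=2\mu H$ for $k\ge2$, so $H>0$. Since $z_{k+1}/e_k=-t_{k-1}t_k/(1+t_k)$, squaring gives the first equation of (4.2).

Thus $y_{k-1}$ is a root of the monic quadratic
$$Y^2+H^2-q(1+y_k+Y),\qquad q=K/p(y_k).$$
Its value at $Y=-1-y_k$ is $|1+t_k|^2=N_{k-1}N_k$, so its other root is $y_{k+1}$. The sum and product of the roots give the second equation of (4.2) and
$$t_{k-1}+t_{k+1}=q-2iH_k,\qquad t_{k-1}t_{k+1}=-q(1+t_k).\tag{4.5}$$
Consequently
$$\prod_{j=k-1}^{k+1}\Big(1+\frac1{t_j}\Big)=1-\frac{1-2iH_k}{qt_k}=1-\frac{(1-2iH_k)\bar t_k}{K}.\tag{4.6}$$
The squared modulus of the right side is $4H^2/K+G(y_k)$, which is (4.3). Finally, $K^2G(y)=(K-y)^2+4H^2y^2+LH^2>0$. ∎

If $G\ge1$ everywhere, then (4.3) gives a reduction by $\mu$ every three steps. When $K>LH$, however, $G$ takes values below one. The next lemma, proved in the appendix, supplies an averaged substitute.

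**Lemma 4.2.** Let $H>0$, $K>LH$, and
$$\Delta(y)=K^2+4p(y)\big(K(1+y)-H^2p(y)\big).$$
Suppose $\{\Delta\ge0\}$ is an interval $[y_-,y_+]$ on which $\Delta^{-1/2}$ is integrable. Then
$$\int_{y_-}^{y_+}\frac{\log G(y)}{\sqrt{\Delta(y)}}\,dy\ge0.$$

**Lemma 4.3.** Every secant sequence for $F$ satisfies $|z_k|\le C\mu^{k/3}$, with $C$ depending on the sequence.

The proof uses a flow that commutes with (4.2). This flow is the discrete modified Korteweg–de Vries equation, whose connection with the McMillan map is classical [11].

*Proof.* It may be assumed that the sequence does not terminate. Put $\varphi=\log(\nu/\mu^2+G)$. By concavity of the logarithm,
$$\varphi\ge\log\mu^{-2}+\mu^2\log G.\tag{4.7}$$
It suffices to prove
$$\sum_{k=2}^{\ell+1}\varphi(y_k)\ge \ell\log\mu^{-2}-C\qquad\text{for all }\ell.\tag{4.8}$$
Indeed, (4.3) then gives $|z_{\ell+1}z_{\ell+2}z_{\ell+3}|=O(\mu^\ell)$, and (4.4) gives $|z_{k+1}|\le2\mu|z_k|/(1-\mu)$. Together these imply $|z_{\ell+3}|^3=O(\mu^\ell)$.

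If $K\le LH$, then $G\ge1$ and (4.8) is immediate. Suppose then that $K>LH$, so in particular $K>4H^3$.

*The invariant curve.* Let
$$\mathcal E(y,y')=p(y)p(y')-K(y+y'),\qquad \Gamma=\{\mathcal E=K\}.$$
At a critical point of $\mathcal E$ it holds that $2yp(y')=K=2y'p(y)$, so $yy'=H^2$ or $y=y'$. In the first case $\mathcal E=-H^2(y+y')^2<0$. In the second, $K>4H^3$ forces $y>H$, and $\mathcal E=p(y)(H^2-3y^2)<0$.

Since $\mathcal E$ tends to infinity at infinity and has no critical values in $[K,\infty)$, the normalized gradient flow identifies $\{\mathcal E\ge K\}$ with $\Gamma\times[K,\infty)$. Every component of this set is therefore unbounded. As the set contains the exterior of a disc, it is connected. Hence $\Gamma$ is a single smooth closed curve.

*The flow.* The Hamiltonian flow $\dot y=\partial_{y'}\mathcal E$, $\dot y'=-\partial_y\mathcal E$ traverses $\Gamma$ periodically, with $\dot y^2=\Delta(y)$. The polynomial $\Delta$ is also the discriminant of $\mathcal E-K$ as a quadratic in $y'$. Thus $\{\Delta\ge0\}$ is an interval, and the time distribution of $y$ has density proportional to $\Delta^{-1/2}$ on it. By Lemma 4.2 and (4.7), the time average of $\varphi(y)$ is at least $\log\mu^{-2}$.

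*Comparison with individual orbits.* The map $(y,y')\mapsto(y',K/p(y')-y)$ preserves $\mathcal E$ and oriented area, so it commutes with the flow. Regard all $y_k$, $k\in\mathbb Z$, as functions of $(y_1,y_2)\in\Gamma$. The sum in (4.8) then has time average at least $\ell\log\mu^{-2}$. Moreover $\dot y_k=p(y_k)(y_{k+1}-y_{k-1})$, so
$$\frac{d}{dt}\log p(y_k)=2(y_ky_{k+1}-y_{k-1}y_k).\tag{4.9}$$

Identities (4.5) and (4.6) follow from (4.2) alone, so they hold on all of $\Gamma$. By (4.5),
$$|1+1/t_k|^2=p(y_{k-1})p(y_k)p(y_{k+1})/K^2.$$
By (4.6), $\varphi(y_k)$ is therefore a constant plus a fixed linear combination of $\log p(y_{k+j})$, $|j|\le2$. In view of (4.9), the time derivative of the sum in (4.8) telescopes, and is bounded on $\Gamma$ independently of $\ell$. The sum thus differs from its time average by a bounded amount, which proves (4.8). ∎

**Theorem 4.4.** Let $n=1$, let Assumption 2.1 hold, and suppose $\mu<1$. For all distinct $x_0,x_1$ sufficiently near $x^*$, iteration (4.1) is well defined and
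$$\limsup_{k\to\infty}|x_k-x^*|^{1/k}\le\mu^{1/3}.$$

No contractivity of $g$ is required.

*Proof.* Normalize so that $x^*=0$ and $f'(0)=F$. Write the step as
$$e_{k+1}=-\frac{f(x_k)d_k}{Q_k},\qquad d_k=\frac{e_k}{|e_k|},\qquad Q_k=\frac{f(x_k)-f(x_{k-1})}{|e_k|}.$$
On a disc where $\|f'-F\|\le\delta\le(1-\mu)/2$,
$$|Q_k-F(d_k)|\le\delta,\qquad |f(x_k)-F(x_k)|\le\delta|x_k|.\tag{4.10}$$
On this disc the step is therefore defined, and $|e_{k+1}|/|x_k|$ lies between two positive constants. In particular $|x_{k+1}|\le\Lambda|x_k|$ for some $\Lambda\ge1$.

Fix $\lambda\in(\mu^{1/3},1)$. The claim is that there are $\ell\in\mathbb N$ and $r>0$ with the following property. Whenever $x_{k-1}\ne x_k$ lie in the disc of radius $r$, the inequality $|x_{k+j}|\le\lambda^j|x_k|$ holds for some $1\le j\le\ell$.

Otherwise, for each large $\ell$ there is a pair in the disc of radius $\Lambda^{-\ell}/\ell$ for which this fails. Divide each resulting sequence by $|x_k|$, and pass to a subsequence along which $x_k/|x_k|$ and $d_k$ converge. By (4.10) and induction on $j$, all later rescaled iterates and directions converge as well. The limit is a secant sequence for $F$ with $|z_{k+j}|\ge\lambda^j$ for every $j$. This contradicts Lemma 4.3 if $\mu>0$, and contradicts termination in one step if $\mu=0$.

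If $x_0,x_1$ lie in the disc of radius $r\Lambda^{-\ell}$, repeated use of the claim keeps all iterates in the disc of radius $r$ and gives $|x_k|=O(\lambda^k)$. A convergent sequence eventually enters the corresponding disc for every $\lambda>\mu^{1/3}$, which gives the result. ∎

**Remark 4.5.** The orientation hypothesis is needed. For $\mu>0$, $\mu\ne1$, let $\rho>0$ solve $\rho(1+\mu\rho)=2\mu$. Then $\rho-1$ has the sign of $\mu-1$, so there are $a,b>0$ with $(1+\mu)(1+\rho)a^2=(1-\mu)(1-\rho)b^2$. Substitution in the second equation of (4.4) shows that $z_k=\rho^k\big((-1)^ka+ib\big)$ is a secant sequence for $F$. It diverges whenever $\mu>1$.

**Corollary 4.6.** If $n=1$ and $\kappa<1$, then Algorithm 2.3 converges locally with convergence factor at most $\kappa^{1/3}$. No larger exponent is valid for all $\kappa<1$.

*Proof.* Since $\kappa=|g_z|+|g_{\bar z}|$, it holds that $\mu\le|g_{\bar z}|/(1-|g_z|)\le\kappa$, and Theorem 4.4 applies.

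For sharpness take $g(z)=-\kappa\bar z$ with $1/2\le\kappa<1$, so that $f=-F$ and $\mu=\kappa$. Choose $z_0$ with $F(z_0)=1+i$, and let $z_1=g(z_0)$. Then $e_1=-1-i$, $a_1=1-i\kappa$ and $F(z_1)=\kappa\bar e_1$. Hence
$$\nu(1+t_1)=a_1\,\frac{\nu z_1}{F(z_1)}=(1-i\kappa)^2,$$
so $H=2\kappa/\nu$ and $K=2\kappa H^3$. With $y_k=H\xi_k$, the first equation of (4.2) becomes
$$(\xi_{k-1}-\kappa)^2+(\xi_k-\kappa)^2+\xi_{k-1}^2\xi_k^2=\kappa^2.$$
Thus $0\le y_k\le2H$. As $H>1$, it follows that $G(y_k)\le1+25H^4/K^2\le1+25\nu^2$. By (4.3),
$$\liminf_{k\to\infty}|z_k|^{1/k}\ge\kappa^{1/3}\big(1+25(1-\kappa^2)^2\big)^{-1/6}.$$
The right side is $\kappa^{1/3+o(1)}$ as $\kappa\to1$. ∎

## 5 Acceleration in dimension $n>1$

In higher dimensions a contraction can reproduce the instability of Remark 4.5. The mechanism is a real plane that is invariant under the step (2.1).

**Lemma 5.1.** Let $P=\{(z,\vartheta\bar z):z\in\mathbb C\}$, and suppose $g(z,\vartheta\bar z)=(\lambda_1z,\lambda_2\vartheta\bar z)$ with $\vartheta(\lambda_2-1)\neq0$. Set
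$$R=\frac{|\lambda_1-1|^2}{|\vartheta(\lambda_2-1)|^2},\qquad \omega=\frac{2\lambda_1}{1+R},$$
and assume $\bar\lambda_1=R\lambda_2$ and $\operatorname{Re}\omega>1$. For distinct $x_{k-1},x_k\in P$ with first coordinates $z_{k-1},z_k$, suppose $t=z_k/(z_k-z_{k-1})$ is not real, and put $\chi=\operatorname{Re}t/\operatorname{Im}t$. Then (2.1) gives $x_{k+1}\in P$, and the new values are
$$z_{k+1}=\frac{\omega z_k}{1-i\chi},\qquad t^+=\frac{\omega}{\omega-1+i\chi},\qquad \chi^+=-\frac{\chi\operatorname{Im}\omega+|\omega|^2-\operatorname{Re}\omega}{\chi\operatorname{Re}\omega+\operatorname{Im}\omega}.\tag{5.1}$$
The map $\chi\mapsto\chi^+$ is an involution. If $\chi^+$ is finite, then for all $j\ge k$,
$$\Big|\frac{z_{j+2}}{z_j}\Big|=\frac{|\omega|^2}{\sqrt{(1+\chi^2)(1+(\chi^+)^2)}}.\tag{5.2}$$

*Proof.* Let $e=z_k-z_{k-1}$. In (2.1), $\gamma=(Rt+\bar t)/(1+R)$ and
$$x_{k+1}=\big(\lambda_1e(t-\gamma),\ \lambda_2\vartheta\bar e(\bar t-\gamma)\big).$$
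Here $t-\gamma=2i\operatorname{Im}t/(1+R)$ and $\bar t-\gamma=R\,\overline{(t-\gamma)}$. This gives $x_{k+1}\in P$ and (5.1). The Möbius map in (5.1) has trace zero and determinant $|\omega|^2(\operatorname{Re}\omega-1)\ne0$, so it is an involution. ∎

**Remark 5.2.** The contraction $g(z,y)=(9z/10,\,18\bar z/65)$ has $\kappa<0.95$ and satisfies the lemma with $\vartheta=1/13$, $R=1/4$ and $\omega=36/25$. From a pair in $P$ with $\chi=\sqrt{11}/5$, the error grows by exactly $6/5$ at each step.

It remains to reach such an orbit from the prescribed initialization $x_1=g(x_0)$. Both constructions below use the antilinear isometry $J(z,y)=(\bar y,-\bar z)$, which satisfies $J^2=-I$ and $(x,Jx)=0$. For $|a|<1$ let
$$A=aI+J,\qquad T_\eta=I-\eta A.$$
On $P$, the operator $T_\eta$ has the form in Lemma 5.1, with $\lambda_1=1-\eta(a+\bar\vartheta)$ and $\vartheta(\lambda_2-1)=\eta(1-a\vartheta)$. After multiplication by $\vartheta$, the condition $\bar\lambda_1=R\lambda_2$ reads
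$$\vartheta\big(1-\eta(\bar a+\vartheta)\big)=\frac{|a+\bar\vartheta|^2}{|1-a\vartheta|^2}\big(\vartheta+\eta(1-a\vartheta)\big).$$
At $\eta=\vartheta=0$ the difference of the two sides vanishes, and its derivative in $\vartheta$ is multiplication by $1-|a|^2$. The implicit function theorem gives a smooth solution $\vartheta(a,\eta)$ with $\vartheta(a,0)=0$. It is nonzero when $a\eta\ne0$. From here on $P$ denotes the resulting plane. At $\eta=0$ it has $\omega=2/(1+|a|^2)$.

### 5.1 Depth $m=1$

**Theorem 5.3.** There are a real-linear contraction $g$ on $\mathbb C^2$ and a point $x_0$ for which Algorithm 2.3 with $m=1$ diverges geometrically.

By homogeneity, $x_0$ may be taken arbitrarily close to the fixed point. The proof prescribes the first iterates and then defines $g$ to fit them.

*Proof.* Let $a=(1+i)/4$. All limits are as $\eta\to0^+$. Set
$$x_2=\eta^{-1}(1,\vartheta),\qquad w_2=-\eta Ax_2,\qquad v_2=-aJw_2+\eta\bar aw_2,\qquad w_1=w_2-v_2.$$
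Then $w_2\to(-a,1)$ and $w_1\to(0,1+|a|^2)$, and
$$\gamma:=\frac{(v_2,w_2)}{\|v_2\|^2}=\frac{\eta}{\bar a(1+\eta^2)}.$$
For small $\eta$ the line $\mathbb Cw_1$ is complementary to $P$, so there is a unique $\zeta\in\mathbb C$ with
$$e_3:=(1-\gamma)w_2-\zeta w_1\in P.$$
It holds that $\zeta\to1/(1+|a|^2)$ and $e_3\to(-a,0)$. Put $d=1+\zeta/\gamma$ and $d_0=\bar a/(1+|a|^2)$, so that $\eta d\to d_0$. Define
$$e_2=dw_1,\quad v_1=-\frac{d_0}{d-1}Aw_1,\quad w_0=w_1-v_1,\quad x_1=x_2-e_2,\quad x_0=x_1-w_0.$$
Since $(Aw,w)/\|Aw\|^2=d_0$ for all $w\ne0$, it follows that $(v_1,w_1)/\|v_1\|^2=1-d$.

Let $\tilde A$ be the real-linear operator which equals $A$ on $P$ and satisfies
$$\tilde A(\eta e_2)=-v_2,\qquad \tilde Aw_0=-v_1/\eta.$$
The vectors $\eta e_2$ and $w_0$ tend to $(0,\bar a)$ and $(0,1+|a|^2)$, which span a real complement of $\mathbb C\times\{0\}$. Their prescribed images tend to $A(0,\bar a)$ and $A(0,1+|a|^2)$. Hence $\tilde A$ is well defined and $\tilde A\to A$. Since $\operatorname{Re}(x,Ax)=\|x\|^2/4$, the operator $g=I-\eta\tilde A$ is a contraction for small $\eta$.

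By construction, the residuals of $g$ at $x_0,x_1,x_2$ are $w_0,w_1,w_2$. In particular $g(x_0)=x_1$. The next two steps (2.1) produce $x_1+dw_1=x_2$ and
$$x_2+(1-\gamma)w_2-\gamma(d-1)w_1=x_2+e_3.$$
Both points lie in $P$, where $g=T_\eta$. For this pair $\eta t\to-1/a$, so $\chi\to-1$. Also $\omega\to16/9$, and hence $\chi^+\to7/9$. The factor (5.2) tends to $256/(9\sqrt{260})>1.7$. ∎

### 5.2 General depths

**Theorem 5.4.** Let $n\ge3$, $m\ge1$ and $0<c_s\le1$. There are a real-linear contraction on $\mathbb C^n$ and a nonempty open cone of initial iterates from which Algorithm 2.3 diverges geometrically.

The proof constructs divergent orbits of (2.1) whose consecutive columns are nearly parallel. The safeguard then keeps only the newest column.

*Proof.* Let $c=|c|e^{i\pi/4}$, with $|c|$ large and to be fixed below. Consider $T_\eta$ on $\mathbb C^2$ with $a=\eta\bar c$.

*Step 1: a reduced iteration.* Define $s,\tau\in\mathbb C$ by $w_k=se_k-\eta\tau Je_k$. Since $v_k=-\eta^2\bar ce_k-\eta Je_k$, the step (2.1) gives $e_{k+1}=Ne_k-\eta N'Je_k$, where
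$$\gamma=\frac{\tau-cs}{1+\eta^2|c|^2},\qquad N=s-\gamma(1-\eta^2\bar c),\qquad N'=\tau-\gamma.$$
Put $D=|N|^2+\eta^2|N'|^2=\|e_{k+1}\|^2/\|e_k\|^2$. Then
$$De_k=\bar Ne_{k+1}+\eta N'Je_{k+1},\qquad DJe_k=NJe_{k+1}-\eta\bar N'e_{k+1}.$$
Substituting in $w_{k+1}=w_k+v_{k+1}$ shows that the next state $\Psi_\eta(s,\tau)$ is
$$s^+=\frac{s\bar N+\eta^2\tau\bar N'}{D}-\eta^2\bar c,\qquad \tau^+=1+\frac{\tau N-sN'}{D}.$$
Wherever $N\ne0$, this map is smooth up to and including $\eta=0$, where
$$N=(1+c)s-\tau,\qquad s^+=\frac sN,\qquad \tau^+=1+\frac{\tau}{\bar N}-\frac{cs^2}{|N|^2}.\tag{5.3}$$

*Step 2: a trapping region.* Let $|u|=1$ and $\operatorname{Im}u>3/4$. On $s=0$, (5.3) reduces to $\tau^+=1-\tau/\bar\tau$. Hence, near $\tau=1+u$, the restriction of $\Psi_0^2$ to $s=0$ is a retraction onto the circle $|\tau-1|=1$. The derivative of $\Psi_0^2$ at $(0,1+u)$ is block triangular. Its $\tau$ block has eigenvalue $1$ along the circle and the further eigenvalue $0$. Its $s$ block is division by $1-u^2$, the product of the two values of $N$, and $|1-u^2|>3/2$.

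The arc of fixed points persists for $\eta>0$. For a pair of iterates in $P$, the quantities
$$s=-\eta\frac{(e_k,Ax_k)}{\|e_k\|^2},\qquad \tau=\frac{(Je_k,Ax_k)}{\|e_k\|^2}$$
depend only on the ratio $t$ of Lemma 5.1 and on $\eta$. They are smooth and equal $(0,\bar t)$ at $\eta=0$. By that lemma, the values $t=\omega/(\omega-1+i\chi)$ give a curve of fixed points of $\Psi_\eta^2$, parametrized by $\chi$. At $\eta=0$ this is a regular parametrization of the arc.

Choose local coordinates $(\chi,\xi)\in\mathbb R\times\mathbb R^3$, smooth in $\eta$, in which this curve is $\xi=0$. Then
$$\Psi_\eta^2(\chi,\xi)=\big(\chi+O(|\xi|),\ Q(\chi,\xi,\eta)\xi\big),$$
where the matrix $Q$ is continuous and has spectral radius less than one at the base point. In an adapted norm, $\xi$ therefore contracts geometrically, and the total change in $\chi$ is bounded by a multiple of the initial $|\xi|$.

It follows that there is an open neighborhood $U$ of $(0,1+u)$, independent of small $\eta$, whose orbits under $\Psi_\eta^2$ remain near that point. Along these orbits $\|e_k\|$ grows by a factor of at least $3/2$ every two steps, $N'/N$ is bounded, and $\tau$ is bounded away from zero. Since $\|w_k\|\ge\eta|\tau|\|e_k\|$, they diverge geometrically.

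*Step 3: entry into the region.* Take $\eta=0$ and put $S_k=1/s_k$. By (5.3),
$$S_{k+1}=1+c-\tau_kS_k,\qquad \tau_{k+1}=1-\frac{\bar S_k}{S_k}\,\frac{(S_{k+1}-1)(S_{k+1}-c)}{|S_{k+1}|^2}.\tag{5.4}$$
Start from $\tau_2=1$ and $S_2=c+\delta$, where $\delta=\zeta/|c|$ and $|\zeta|\le2$. As $|c|\to\infty$, uniformly in $\zeta$,
$$S_3=1-\delta,\qquad S_4=c+\bar c\delta+o(1),\qquad S_5=1+(c-\bar c)\delta+o(1)=1+i\sqrt2\,\zeta+o(1).$$
For large $|c|$, Brouwer's theorem therefore shows that $S_5$ takes each value $\rho\in(0,1)$ for some $|\zeta|\le2$. For that $\zeta$,
$$S_6=1+c-\rho+\frac{\bar S_4}{S_4}\,\frac{(1-\rho)(c-\rho)}{\rho}.$$

Fix $|c|$ large, and in particular with $|c|>1/c_s$ and $\operatorname{Re}c>9$. As $\rho\to0$, it holds that $|S_6|\to\infty$, with $\arg S_6$ close to $-\pi/4$. By (5.4), $\tau_6=1-S_6/\bar S_6+o(1)$. Along a subsequence, $(s_6,\tau_6)$ thus tends to a point $(0,1+u)$ with $|u|=1$ and $\operatorname{Im}u>3/4$.

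Fix $\rho$, and with it $\delta$, so that $(s_6,\tau_6)$ lies in the corresponding set $U$. The intermediate values $N=S_{k+1}/S_k$ are nonzero. By continuity, every state near $\big(1/(c+\delta),1\big)$ enters $U$ in four steps when $\eta$ is small.

*Step 4: the initialization.* Let $w=(1,0)$ and $\varepsilon=1/|c|$. Define $b\in\mathbb C$ by
$$\frac{c+\varepsilon\bar b+\varepsilon^2}{1+\varepsilon^2}=c+\delta.$$
Then $|b|\le4$. On $\mathbb C^2\times\mathbb C$ set
$$g(x,h)=(T_\eta x+\eta bhw,\ 0).$$
This is a contraction for small $\eta$, because
$$\|g\|^2\le\|T_\eta\|^2+\eta^2|b|^2\le1-\eta^2(2\operatorname{Re}c-17)+\eta^4|c|^2.$$
Choose $x_0$ with residual $w_0=(w,-\eta\varepsilon)$. Then
$$v_1=\big(-\eta Jw-\eta^2(\bar c+\varepsilon b)w,\ \eta\varepsilon\big).$$
The step (2.1) gives $e_2=dw_1$, where $d=-(v_1,w_0)/\|v_1\|^2\to c+\delta$ as $\eta\to0$. From $x_1$ onward the third coordinate vanishes, so Step 1 applies, with $(s_2,\tau_2)=(1/d-\eta^2\bar c,\,1)$. By Steps 2 and 3, the iteration (2.1) diverges for small $\eta$.

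*Step 5: the safeguard.* The ratio $N'/N$ is bounded along the whole orbit, uniformly in small $\eta$. Hence the angle between the complex lines of $v_k$ and $v_{k+1}$ is $O(\eta)$, uniformly for $k\ge2$. For $k=1$ it is $\arctan\varepsilon+O(\eta)$. Every column in a window therefore makes an angle of at most $\varepsilon+O(m\eta)$ with the newest one. For small $\eta$ this is less than $c_s$, so Algorithm 2.3 coincides with (2.1).

For fixed small $\eta$, entry into $U$ and the angle conditions before entry persist under small changes of $x_0$. They are also invariant under positive scaling, which gives an open cone. For $n>3$, let $g$ annihilate the additional coordinates and apply the same continuity argument. ∎

Corollary 4.6 and Theorems 5.3 and 5.4 answer the question of the introduction.

**Corollary 5.5.** Algorithm 2.3 converges locally for all $m$ and $c_s$ and every continuously differentiable contraction on $\mathbb C^n$ if and only if $n=1$.

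### 5.3 Practical guidance based on the theory

If $g$ is holomorphic, then $B=0$, and Corollary 3.2 gives local convergence with complex coefficients for every $\kappa<1$. The same corollary quantifies how large an antilinear part can safely be tolerated.

If $g$ involves moduli or conjugates, as in Remark 2.2, the safeguard and the least-squares problem should be posed over $\mathbb R$. This is done by stacking the real and imaginary parts of each vector, and needs no additional evaluations of $g$. The term containing $B$ in (3.2) then vanishes, and the local theory of [8] applies. Theorem 5.4 shows that no fixed choice of depth and threshold can serve as a substitute.

## 6 Conclusion

Complex coefficients introduce a first-order error into AA when the derivative has an antilinear part. In one dimension a conserved quantity controls this error on average, and the convergence factor is at most $\mu^{1/3}$, with an optimal exponent. In higher dimensions it can cause divergence for real-linear contractions, even with the safeguard in place.

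The examples in Theorems 5.3 and 5.4 have $\kappa$ close to one, while depth one converges locally for $\kappa<1/3$. The exact range of contraction constants that guarantee convergence for $n\ge2$ is not determined here, nor is the case $n=2$, $m\ge2$.

## Appendix

Lemma 4.2 is proved by comparing $\Delta^{-1/2}$ with a weight for which the integral is explicit.

*Proof.* Since $K>LH$, the equation $Lp(y)=2Ky$ has roots $0<\alpha<\alpha'$, and $\log G$ is negative exactly between them. On $[\alpha,\alpha']$ it holds that $H^2p(y)<Ky$. The roots of $H^2p(y)=Ky$ therefore enclose this interval. Their sum is $K/H^2$, and $\Delta>0$ on the closed interval between them. Thus
$$y_-<\alpha<\alpha'<y_+,\qquad \ell:=y_+-\alpha>K/H^2-2\alpha.\tag{A.1}$$

*Comparison of weights.* Write $\Delta(y)=(y_+-y)C(y)$, with $C(y)=c_0+c_1y+c_2y^2+4H^2y^3$. Comparing coefficients gives
$$y_+c_0=K^2+4KH^2-4H^6,\qquad y_+c_1=4KH^2+c_0,$$
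$$y_+c_2=4K-8H^4+c_1,\qquad c_2=4H^2y_+-4K.$$
Since $K>4H^3$, both $c_0$ and $c_1$ are positive. If $c_2<0$, then $y_+<K/H^2$ and so $c_1>4H^4$. In that case, for $0<y<y_+$,
$$2c_1+c_2y\ge2c_1+c_2y_+=3c_1+4K-8H^4>0.$$
For either sign of $c_2$, it follows that on $(0,y_+)$
$$\big(C(y)/y^3\big)'=-\frac{3c_0+2c_1y+c_2y^2}{y^4}<0.$$
As $C(y_+)\ge0$, the function $C$ is positive there, and $h(y)=\sqrt{(y-\alpha)^3/C(y)}$ is increasing on $(\alpha,y_+)$. On this interval $\big(h(y)-h(\alpha')\big)\log G(y)\ge0$. Since also $\log G\ge0$ on $[y_-,\alpha]$,
$$\int_{y_-}^{y_+}\frac{\log G}{\sqrt\Delta}\,dy\ge h(\alpha')\,\mathcal I,\qquad \mathcal I=\int_\alpha^{y_+}\frac{\log G(y)\,dy}{(y-\alpha)^{3/2}(y_+-y)^{1/2}}.$$
The last integral converges because $G(\alpha)=1$.

*Evaluation of $\mathcal I$.* Write $G(y)=L|y-\zeta|^2/K^2$, where
$$\operatorname{Re}\zeta=\frac KL,\qquad (\operatorname{Im}\zeta)^2=\frac{4H^2K^2}{L^2}+H^2,\qquad |\alpha-\zeta|^2=\frac{K^2}{L}.$$
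With $W=\ell/(\alpha-\zeta)$, it holds that $G(\alpha+\ell s)=|1+Ws|^2$. For $W\notin(-\infty,-1]$,
$$\int_0^1\frac{\log(1+Ws)}{s^{3/2}(1-s)^{1/2}}\,ds=2\pi\big(\sqrt{1+W}-1\big),$$
since both sides vanish at $W=0$ and have derivative $\pi/\sqrt{1+W}$. Therefore
$$\mathcal I=\frac{4\pi}{\ell}\big(\operatorname{Re}\sqrt{1+W}-1\big).$$
This is nonnegative if $|1+W|\ge1-\operatorname{Re}W$, for which $(\operatorname{Im}W)^2+4\operatorname{Re}W\ge0$ suffices. Now $\operatorname{Re}W=\ell(L\alpha-K)/K^2$ and $|\operatorname{Im}W|\ge2\ell H/K$. By (A.1),
$$(\operatorname{Im}W)^2+4\operatorname{Re}W\ge\frac{4\ell}{K^2}\big(\ell H^2-K+L\alpha\big)>\frac{4\ell}{K^2}(L-2H^2)\alpha>0.$$
Hence $\mathcal I\ge0$, which completes the proof. ∎
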